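\documentclass{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\II}{\mathrm{II}}
\DeclareMathOperator{\Var}{Var}

\title{The Isotropic Gaussian Is a Complete Test for Generalized Bouncy Particle Samplers with Twisting Bounces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent A generalized bouncy particle sampler has no refreshment and replaces the mirror reflection by a random bounce rule. We determine which rules work in dimension $d\ge3$, among the rotation-equivariant rules that use only the direction of the gradient and are \emph{twisting}. For $d\ge4$, twisting means that almost every incoming velocity has a chance to leave the plane it spans with the gradient. Such a rule is ergodic, from almost every initial state, for all smooth confining potentials with integrable and almost everywhere nonzero gradient if and only if it is ergodic for the standard Gaussian. At unit speed this holds exactly when one explicit random variable is non-lattice, and a twisting rule can fail only on potentials that are spherically symmetric near infinity. For uniformly twisting unit-speed rules, the Gaussian also decides the spectral gap of the chain of successive lines. There is a gap for all smooth strongly convex potentials with bounded second and third derivatives if and only if there is one for the standard Gaussian, and this is equivalent to two explicit inequalities for the rule.
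\end{abstract}

\section{Introduction}
The bouncy particle sampler (BPS) of \cite{PdW,BVD} moves along straight lines and is reflected, at random times, in the level sets of the target density. On an isotropic Gaussian it conserves angular momentum and is therefore reducible. The usual remedy is to redraw the velocity at a rate that has to be tuned. The convergence theory of BPS, from geometric ergodicity (\cite{DBD}, \cite{DGM}) to hypocoercive estimates (\cite{ADNR}, \cite{LW}, \cite{LL}), relies on this refreshment. The zig-zag process is known to do without it \cite{BRZ}.

A second remedy is to randomize the bounce itself. It was proposed by Wu and Robert \cite{WR}, under the name generalized bouncy particle sampler (GBPS), and in other forms in \cite{MDS} and \cite{VBDD}. The condition for a bounce rule to preserve the target is simple, and an infinite-dimensional family of rules satisfies it. The harder question is which of them make refreshment unnecessary. Wu and Robert treat one rule, under a geometric assumption on the target, and test it on the isotropic Gaussian. They close by reporting that they met reducibility of BPS only in the presence of an isotropic Gaussian component, and they ask for a proof. The same target is the standard benchmark for high-dimensional comparisons of samplers (\cite{BKR}, \cite{SK}). To our knowledge, no necessary and sufficient condition on the rule was available, nor any theorem that transfers success on this benchmark to other targets.

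In this article we give both for \emph{twisting} rules in dimension $d\ge3$. These are defined in Section 2. The condition asks only for some randomness in the direction of the component orthogonal to the gradient. The speed and the angle of incidence may be updated by any measurable kernel that preserves the target, even a deterministic one. For smooth confining potentials we prove the following.
\begin{enumerate}
\item Every conserved quantity is a function of the speed and of the distance from the current line to a fixed point. The distance can appear only if the target is spherically symmetric near infinity (Theorem 1).
\item A rule is ergodic for all such targets with almost everywhere nonzero gradient if and only if it is ergodic for the standard Gaussian (Theorem 2).
\item For uniformly twisting unit-speed rules, a spectral gap for the standard Gaussian implies one for every strongly convex potential with bounded second and third derivatives (Theorem 3).
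\end{enumerate}
Both tests come with a criterion in terms of the rule alone. Thus, for twisting rules, isotropy has the special role that Wu and Robert suspected. BPS itself is not twisting, and we do not classify the targets on which it fails.

The proofs rest on a rigidity statement: a hypersurface in the space of lines that is invariant under rotations about the gradient consists of the tangents to a sphere. This is a relative of the characterization of balls by their circumscribed cones \cite{Matsuura} and of Berger's theorem on caustics \cite{Berger}. We also use Sussmann's orbit theorem \cite{Sussmann}, a compactness argument of the kind applied to linear Boltzmann equations in \cite{HKL}, and an averaging over rotations about a vector field that is familiar from plasma physics \cite{CGL}.

Section 2 defines the samplers. Section 3 states the three theorems, and Section 4 applies them to particular rules. Section 5 lists what remains open. The longer proofs are in the Appendix.

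\section{Piecewise Deterministic Samplers without Refreshment}
Let $d\ge3$ and let $\pi\propto e^{-U}$ be the target on $\R^d$. Where $\nabla U\neq0$, put $n=\nabla U/|\nabla U|$.

\medskip
\noindent\textbf{Assumption 1}: $U$ is $C^\infty$, $U(x)\to\infty$ as $|x|\to\infty$, and $\int(1+|\nabla U|)e^{-U}dx<\infty$.
\medskip

The velocity law $\psi$ is a rotation-invariant probability on $\R^d\setminus\{0\}$ with finite mean speed. We speak of \emph{unit speed} when $\psi$ is uniform on $S^{d-1}$. Put $\mu=\pi\otimes\psi$. The process $Z_t=(x_t,v_t)$ is specified as follows.
\begin{enumerate}
\item \textbf{The deterministic dynamic}: $\dot x=v$ and $\dot v=0$.
\item \textbf{The event occurrence}: bounces occur at rate $(v\cdot\nabla U(x))_+$.
\item \textbf{The transition dynamic}: at a bounce, $v$ is replaced by $v'\sim Q_{n(x)}(v,\cdot)$.
\end{enumerate}
The family $(Q_n)_{n\in S^{d-1}}$ is called a \emph{bounce rule} if $Q_{Gn}(Gv,GA)=Q_n(v,A)$ for all $G\in O(d)$ and
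\begin{equation}\label{flux}
\int (v\cdot n)_+\,\psi(dv)\,Q_n(v,dv')=(v'\cdot n)_-\,\psi(dv').
\end{equation}

Put $\Lambda_\pm=(v\cdot\nabla U)_\pm\,\mu$. A function $f(x,v)$ is \emph{conserved} if $f(x+tv,v)=f(x,v)$ for all $t$, and $f(x,v')=f(x,v)$ for $\Lambda_+(dx,dv)Q_{n(x)}(v,dv')$-almost every bounce. The sampler is \emph{ergodic} if, for every $h\in L^1(\mu)$ and $\mu$-almost every initial state,
\[
\frac1T\int_0^Th(Z_t)\,dt\longrightarrow\int h\,d\mu\qquad\text{almost surely.}
\]

\begin{lemma}\label{L:basic}
Under Assumption 1, the process started from $\mu$ is non-explosive and stationary. It is ergodic if and only if every bounded conserved function is $\mu$-almost everywhere constant.
\end{lemma}
\begin{proof}
By \eqref{flux}, a bounce carries $\Lambda_+$ to $\Lambda_-$. The function $\phi(t)=U(x+tv)$ tends to $\infty$ as $t\to-\infty$, which gives
\[
e^{-\phi(t)}=\int_{-\infty}^t\phi'(s)_-\,e^{-\phi(s)}\exp\Big(-\int_s^t\phi'_+\Big)ds .
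\]
So a flight started from $\Lambda_-$ has occupation measure $\mu$ and ends with distribution $\Lambda_+$. Under the normalized measure $\Lambda_-$, the successive flights therefore form a stationary sequence. Their durations are positive, so their sum diverges. Palm inversion gives a stationary process with marginal $\mu$.

By Birkhoff's theorem it remains to identify the bounded $f$ such that $f(Z_t)=f(Z_0)$ almost surely for each $t$. Conserved functions have this property. Conversely, the event of no bounce before time $t$ has positive probability from every state, so such an $f$ has a version that is constant along lines. The event of exactly one bounce then gives $f(x,v')=f(x,v)$ for almost every bounce.
\end{proof}

\subsection{Twisting Rules}
Write the velocities before and after a bounce as
\[
v=r(\cos\alpha\; n+\sin\alpha\; u),\qquad v'=r'(-\cos\alpha'\; n+\sin\alpha'\; u'),
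\]
where $u,u'$ are unit vectors orthogonal to $n$ and $\alpha,\alpha'\in(0,\pi/2)$. The \emph{twist} $\vartheta\in[0,\pi]$ is the angle between $u$ and $u'$. From now on $\Prob$ and $\E$ refer to a stationary bounce, whose law is proportional to $\Lambda_+(dx,dv)Q_{n(x)}(v,dv')$. Equivariance and \eqref{flux} give three facts.
\begin{itemize}
\item The point $x$ has density proportional to $|\nabla U|e^{-U}$. It is independent of $(r,\alpha,r',\alpha',\vartheta)$, whose law depends on the rule only.
\item Given all these variables, $(u,u')$ is uniform among the pairs at angle $\vartheta$.
\item Both $\sin^{d-1}\alpha$ and $\sin^{d-1}\alpha'$ are uniform on $(0,1)$.
\end{itemize}

Let $C_l$ be the Gegenbauer polynomial of degree $l$ for $S^{d-2}$, with $C_l(1)=1$. We call the rule \emph{twisting} if
\[
\E\big[C_l(\cos\vartheta)^2\,\big|\,r,\alpha\big]<1\qquad\text{almost surely, for every } l\ge1 .
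\]
For $d\ge4$ one has $\sup_{l\ge1}|C_l(\cos\vartheta)|<1$ when $0<\vartheta<\pi$. In that case twisting just means that $v'$ leaves the plane spanned by $v$ and $n$ with positive probability, for almost every $v$. For $d=3$ one has $C_l(\cos\vartheta)=\cos l\vartheta$, and it suffices that $\vartheta/\pi$ be irrational with positive conditional probability.

A unit-speed rule is \emph{uniformly twisting} if there is $\delta>0$ such that, almost surely,
\begin{equation}\label{unif}
\begin{gathered}
\E\big[C_l(\cos\vartheta)^2\,\big|\,\alpha\big]\le1-\delta\quad\text{for all } l\ge1,\\
\Prob(\sin\alpha'\ge\delta\mid\alpha)\ge\delta\quad\text{on }\{\sin\alpha\le\delta\}.
\end{gathered}
\end{equation}
The second line says that a nearly head-on particle is not always sent nearly straight back.

A rule with $\vartheta\in\{0,\pi\}$ almost surely, such as BPS, conserves the plane spanned by $x$ and $v$ on the standard Gaussian. It is therefore not ergodic there. If $d\ge4$ and the law of the twist does not depend on $v$, every rule is either of this kind or twisting.

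\section{The Isotropic Gaussian as a Complete Test}
Suppose that $U$ is constant on every sufficiently large sphere about some point $o$. This point is unique, because $U\to\infty$. Let $R_0\ge0$ be the smallest number such that $U$ is constant on each sphere about $o$ of radius greater than $R_0$, and let $b(x,v)$ be the distance from $o$ to the line $x+\R v$. If there is no such point $o$, put $R_0=\infty$.

\begin{theorem}\label{T1}
Let $d\ge3$, let the rule be twisting and let $U$ satisfy Assumption 1. Let $f$ be a bounded conserved function.
\begin{enumerate}
\item[(a)] If $R_0=\infty$, then $f$ is almost everywhere a function of $|v|$. In particular, at unit speed the sampler is ergodic.
\item[(b)] If $R_0<\infty$, then $f=\Phi(|v|,b)$ almost everywhere, where $\Phi(r,\cdot)$ is constant on $(0,R_0)$.
\end{enumerate}
\end{theorem}
\noindent The proof is in the Appendix.

\subsection{Ergodicity}
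Put
\[
\Delta=\log\sin\alpha'-\log\sin\alpha .
\]
On a spherically symmetric target, $\Delta$ is the jump of $\log b$ at a bounce.

\begin{theorem}\label{T2}
For a twisting rule in dimension $d\ge3$, the following are equivalent.
\begin{enumerate}
\item[(i)] The sampler is ergodic for the standard Gaussian target.
\item[(ii)] The sampler is ergodic for every $U$ that satisfies Assumption 1 and has $\nabla U\ne0$ almost everywhere.
\item[(iii)] Every bounded measurable $\Phi$ such that
\begin{equation}\label{FE}
\Phi(r,\rho\sin\alpha)=\Phi(r',\rho\sin\alpha')\quad\text{almost surely, for almost every }\rho>0,
\end{equation}
is almost everywhere constant for the product of the law of $r$ and Lebesgue measure.
\end{enumerate}
At unit speed, (iii) holds if and only if there is no $\lambda>0$ with $\Delta\in\lambda\mathbb Z$ almost surely.
\end{theorem}
\begin{proof}
Clearly (ii) implies (i). At a bounce with $|x-o|=\rho$ and radial gradient, the two lines are at distances $\rho\sin\alpha$ and $\rho\sin\alpha'$ from $o$. So a solution of \eqref{FE} gives a conserved function for the Gaussian, and (i) implies (iii).

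Assume (iii), and let $f$ be bounded and conserved for $U$. By Theorem \ref{T1}, $f=\Phi(r,b)$ with $\Phi(r,b)=\Phi_0(r)$ for $b<R_0$. When $R_0=\infty$ this means $f=\Phi_0(r)$. Since $\nabla U\neq0$ almost everywhere, the bounces outside the ball of radius $R_0$ give \eqref{FE} for almost every $\rho>R_0$. If $R_0>0$, the bounces inside the ball give $\Phi_0(r)=\Phi_0(r')$ almost surely, which is \eqref{FE} for $\rho<R_0$. Hence $f$ is constant, and Lemma \ref{L:basic} gives (ii).

At unit speed, \eqref{FE} says that $\Delta$ is almost surely a period of $s\mapsto\Phi(e^s)$ in $L^\infty(\R)$. The periods form a closed subgroup of $\R$, and it is proper exactly when the function is not constant. This gives the last assertion.
\end{proof}

\subsection{Spectral Gap}
\noindent\textbf{Assumption 2}: $U$ is $C^\infty$, and there are $0<a\le A$ with $aI\preceq\nabla^2U\preceq AI$ and $\|\nabla^3U\|\le A$ everywhere.
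\medskip

Take unit speed, and let $m(\ell)$ be the minimum of $U$ on the oriented line $\ell$. Under Assumption 2 the particle enters each line going downhill, passes the minimum, and bounces when $U-m(\ell)$ reaches an independent standard exponential variable. The bounce does not depend on the point of entry, so the successive lines form a Markov chain. Define $d\ell$ by $dx\,dv=d\ell\,dt$, with $t$ the arc length. Both $\Lambda_+$ and $\Lambda_-$ project to multiples of
\[
\nu(d\ell)\propto e^{-m(\ell)}d\ell ,
\]
which is therefore invariant. With $\ell,\ell'$ the lines before and after a stationary bounce, put
\[
\cE(f)=\tfrac12\,\E\big(f(\ell')-f(\ell)\big)^2,\qquad \gamma(U)=\inf_{f\in L^2(\nu)}\frac{\cE(f)}{\Var_\nu f}.
\]
We call $\gamma(U)$ the spectral gap. When it is positive, the Poisson equation of the chain can be solved in $L^2(\nu)$. Every $f\in L^2(\nu)$ then satisfies a central limit theorem along the stationary chain, with asymptotic variance at most $2\Var_\nu f/\gamma(U)$.

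\begin{theorem}\label{T3}
For a uniformly twisting unit-speed rule in dimension $d\ge3$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\gamma(U)>0$ for $U=|x|^2/2$.
\item[(ii)] $\gamma(U)>0$ for every $U$ that satisfies Assumption 2.
\item[(iii)] The rule satisfies both
\begin{gather}
\inf_{|\xi|\ge1}\E(1-\cos\xi\Delta)>0,\label{cramer}\\
\liminf_{p\to\infty}\;p\,\E(\sin^p\alpha-\sin^p\alpha')^2>0.\label{graze}
\end{gather}
\end{enumerate}
\end{theorem}
\noindent Condition \eqref{cramer} is of Cram\'er type and controls rapidly oscillating functions. Condition \eqref{graze} concerns grazing bounces and controls the tails.
\begin{proof}
Clearly (ii) implies (i). Assume (i). Then $b(\ell)=|x|\sin\alpha$ and $b(\ell')=|x|\sin\alpha'$, with $x$ independent of the angles, and $b$ has the $\chi_{d-1}$ law under $\nu$. Testing with the real and imaginary parts of $b^{i\xi}$ gives
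\[
\E(1-\cos\xi\Delta)\ge\gamma\,\big(1-|\E b^{i\xi}|^2\big).
\]
This implies \eqref{cramer}, because $\log b$ has a density. Testing with $b^p$ gives
\[
\frac{\E(\sin^p\alpha-\sin^p\alpha')^2}{\E\sin^{2p}\alpha}\ge2\gamma\Big(1-\frac{(\E b^p)^2}{\E b^{2p}}\Big).
\]
The right side tends to $2\gamma$ by Stirling's formula, and $\E\sin^{2p}\alpha=(d-1)/(2p+d-1)$. This proves \eqref{graze}. That (iii) implies (ii) is proved in the Appendix.
\end{proof}

\section{Examples}
Write $z=\sin^{d-1}\alpha$ and $z'=\sin^{d-1}\alpha'$. At unit speed, any coupling of two uniform variables $z,z'$, together with any twist, defines a bounce rule.

\medskip
\noindent\textbf{Example 1}: (the rule of Wu and Robert) Here $\psi$ is Gaussian, the normal component of $v$ is reversed, and the orthogonal component is redrawn. The rule is twisting. Equation \eqref{FE} says that, for almost every $\rho$, the function $\Phi$ depends on $\{b<\rho\}$ only through the squared normal speed $r^2-r^2b^2/\rho^2$. For two values $\rho_1<\rho_2$ these are independent linear functions of $(r^2,r^2b^2)$, so $\Phi$ is constant on $\{b<\rho_1\}$. Since $\rho_1$ can be arbitrarily large, GBPS passes the test of Theorem \ref{T2}.

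\medskip
\noindent\textbf{Example 2}: (rules that fail only through isotropy) The unit-speed analogue of GBPS keeps $\alpha'=\alpha$ and redraws $u'$ uniformly. If $R_0<\infty$, it conserves $\mathbf 1\{b>R_0+1\}$. By Theorem \ref{T1}, under Assumption 1 it is ergodic \emph{if and only if} $U$ is not spherically symmetric near infinity. In particular it is ergodic for every Gaussian target except the isotropic ones.

Randomizing the angle need not repair this. Let $z'=z/2$ with probability $1/3$. Otherwise let $z'=2z$ if $z<1/2$, and $z'=z$ if $z\ge1/2$. This kernel is reversible for the uniform law. Its $\Delta$ is a multiple of $\log2/(d-1)$, so the rule fails the test.

\medskip
\noindent\textbf{Example 3}: (forward and antithetic rules) Let the twist be independent of the angles. For $d\ge4$ its law may be anything not concentrated on $\{0,\pi\}$, and for $d=3$ let it be uniform. Take either $z'$ independent of $z$, as in forward event-chain Monte Carlo \cite{MDS}, or $z'=1-z$. Both rules are uniformly twisting. In both cases $\Delta$ has a density, so \eqref{cramer} holds. With $q=p/(d-1)$,
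\[
\E(z^q-z'^q)^2=\frac{2}{2q+1}-2\,\E(zz')^q .
\]
The last expectation is $(q+1)^{-2}$ in the first case and at most $4^{-q}$ in the second, so \eqref{graze} holds. Both samplers therefore have a spectral gap under Assumption 2, for instance on every logistic regression posterior with a Gaussian prior. The second rule puts no randomness at all into the angle of incidence.

\medskip
\noindent\textbf{Example 4}: (twisting at some angles is not enough) At unit speed, if $\sin\alpha<1/2$, draw $v'$ from $(v'\cdot n)_-\psi(dv')$ conditioned on $\sin\alpha'<1/2$. Otherwise put $v'=-v$. On the standard Gaussian, a conserved function takes a single value $f_0(x)$ on almost all lines through $x$ with $b<|x|/2$. Constancy along these lines gives $\nabla f_0=0$ away from the origin. Every line contains such points $x$, so the sampler is ergodic.

Now take the Gaussian with precision matrix $H=\mathrm{diag}(1,9,1,\dots,1)$, and the line through $x=(0,0,1,0,\dots)$ with direction $v\propto(3,1,0,\dots)$. Along it, $n$ stays in the plane spanned by $Hx$ and $Hv$. The projection of $v$ on this plane has length $3/5<\sqrt3/2$. On this line and all nearby lines the particle is only ever reversed, so the sampler is not ergodic. Theorem \ref{T2} thus fails if twisting is required only on a set of incoming velocities of positive measure.

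\section{Conclusion}
For twisting rules in dimension at least three, the isotropic Gaussian decides whether refreshment can be dropped on all smooth confining targets with almost everywhere nonzero gradient. For uniformly twisting unit-speed rules, it also decides whether there is a spectral gap on all targets that satisfy Assumption 2. A new rule of this kind can be checked without reference to any target.

Several things are not proved here. Ergodicity is obtained from almost every initial state, and singular invariant measures are not excluded. The gap in Theorem \ref{T3} comes from a compactness argument, so we have no explicit constant. It would be useful to know whether $\gamma(U)$ is comparable to the Gaussian gap, uniformly in the dimension, for well-conditioned targets. Finally, the method does not cover $d=2$, nor the behaviour on general targets of rules that keep $v'$ in the plane of $v$ and $n$.

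\section{Appendix}
We work on $E=\R^d\times S^{d-1}$, and identify functions of the oriented line with functions on $E$ that are constant along $X=v\cdot\nabla_x$. Put $c=v\cdot n(x)$ and
\[
\cM=\{(x,v):\nabla U(x)\ne0,\ 0<|c|<1\}.
\]
A \emph{parallel} is the set of states in $\cM$ with given $(x,c)$. It is a sphere $S^{d-2}$, which is connected because $d\ge3$. Let $\Pi$ denote averaging over parallels.

\begin{lemma}\label{L:zonal}
If the rule is twisting and $f$ is bounded and conserved, then for almost every speed $r$ the function $f_r(x,v)=f(x,rv)$ satisfies $f_r=\Pi f_r$ almost everywhere on $\cM$. If the rule is uniformly twisting and Assumption 2 holds, then
\[
\int(f-\Pi f)^2\,|v\cdot\nabla U|\,d\mu\le C\,\cE(f)\qquad\text{for all }f\in L^2(\nu).
\]
\end{lemma}
\begin{proof}
Condition on $(x,r,\alpha,r',\alpha',\vartheta)$. Write $f(x,v)=g(u)$ and $f(x,v')=\tilde g(u')$, with spherical harmonic components $g_l$ and $\tilde g_l$. By the Funk--Hecke formula, the conditional mean of $(g(u)-\tilde g(u'))^2$ is
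\[
\sum_{l\ge0}\Big(\|g_l\|^2+\|\tilde g_l\|^2-2C_l(\cos\vartheta)\langle g_l,\tilde g_l\rangle\Big)\ \ge\ \sum_{l\ge1}\big(1-C_l(\cos\vartheta)^2\big)\|g_l\|^2 .
\]
The function $g$ depends only on $(x,r,\alpha)$. Averaging over the other variables proves both claims on $\{c>0\}$. They follow on $\{c<0\}$ from \eqref{flux} and the conditional bound $\Var\tilde g\le2\Var g+2\E(g(u)-\tilde g(u'))^2$.
\end{proof}

\subsection{Rigidity}
A \emph{twist field} is a vector field $(\Xi(x,c)v)\cdot\nabla_v$ with compact support in $\cM$, where $\Xi$ is a smooth skew-symmetric matrix with $\Xi n=0$. Its flow rotates each parallel and preserves $dx\,dv$. Let $\mathcal G$ be the group generated by the flows of $X$ and of the twist fields. Its orbits are unions of lines and contain the parallel of each of their points in $\cM$.

We use the orbit theorem \cite{Sussmann} in the following form. Each orbit $\cO$ is a connected, second countable, immersed submanifold. Its tangent spaces are spanned by the fields $g_*Y$, where $g\in\mathcal G$ and $Y$ is one of the generating fields. It follows that the flow of any smooth vector field that is tangent to all orbits preserves them.

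Call a line \emph{exceptional} if it does not meet $\cM$. The exceptional lines form a closed set. On such a line there is an interval where the derivative of $U$ is nonzero, and $c=\pm1$ there. So the line is normal to a level set $\{U=s\}$ with $s$ rational, at a regular point. The exceptional lines thus lie in countably many manifolds of dimension $d-1$, inside a space of dimension $2d-2$. They have measure zero and, as $d-1\ge2$, they do not disconnect any connected open set of lines.

\begin{lemma}\label{L:rigid}
Under Assumption 1, suppose that a non-exceptional line $\ell$ has an orbit that is not open. Then $R_0<\infty$, $b(\ell)>0$ and $b(\ell)\ge R_0$.
\end{lemma}
\begin{proof}
For $e\perp n$ put $\II(e,e)=e\cdot(e\cdot\nabla)n$. Let $\beta=(n\cdot\nabla)n$, which is the gradient of $\log|\nabla U|$ along the level set. If $v=cn+e$ with $e\perp n$, then
\begin{equation}\label{Xc}
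Xc=\II(e,e)+c\,\beta\cdot e .
\end{equation}

\emph{Step 1: sliding along a level set.} Project the tangent space of any orbit, at a point of $\cM$, to the variables $(x,c)$. Twist flows preserve both the orbit and these variables, so the image is the same at all points of a parallel. By \eqref{Xc} it contains the vectors
\begin{equation}\label{vectors}
\big(cn+e,\ \II(e,e)+c\,\beta\cdot e\big),\qquad e\perp n,\quad|e|^2=1-c^2 .
\end{equation}
Subtracting the vectors for $e$ and $-e$ shows that it contains $(e,c\,\beta\cdot e)$ for every $e\perp n$. These directions preserve $U$ and $c/|\nabla U|$. We obtain the following \emph{sliding property}. Let $h\ne0$, and let $D$ be a connected open subset of a level set on which $0<|h||\nabla U|<1$. Then all the parallels $(x,h|\nabla U(x)|)$ with $x\in D$ lie in one orbit.

\emph{Step 2: the local equation.} Let $\cO$ be the orbit of $\ell$, and let $(x_0,c_0)$ be any parallel in it. The $x$-components of the vectors \eqref{vectors} span $\R^d$. Since $\cO$ is not open, its projection to $(x,c)$ has rank exactly $d$. So a small piece of $\cO$ projects onto a smooth graph $c=g(x)$ over a neighbourhood of $x_0$. We choose this neighbourhood so that the level sets in it are connected. The vectors \eqref{vectors} are tangent to the graph, which means that
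\[
g\,\partial_ng+e\cdot\nabla g=\II(e,e)+g\,\beta\cdot e\qquad\text{whenever } e\perp n,\ |e|^2=1-g^2 .
\]
The part that is odd in $e$ gives $g=h(U)/w$, where $w=1/|\nabla U|$ and $h$ is smooth and nonzero. The even part shows that the level sets are totally umbilic. As $d\ge3$, each level set $\{U=s\}$ in the neighbourhood is a piece of a sphere or of a hyperplane. If $\kappa(s)$ is its signed curvature, the even part also gives
\begin{equation}\label{normal}
g\,\partial_ng=(1-g^2)\,\kappa .
\end{equation}

\noindent\textbf{Case 1}: $\kappa\ne0$ on an interval of levels. Write $x=y(s)+R(s)n$, where $y(s)$ is the centre and $R=1/\kappa$. Then $w=R'+y'\cdot n$. Along a gradient curve parametrized by $s$ we have $dx/ds=wn$, and hence
\[
\frac{dn}{ds}=\frac{(y'\cdot n)n-y'}{R},\qquad \frac{dw}{ds}=R''+y''\cdot n+\frac{(y'\cdot n)^2-|y'|^2}{R}.
\]
Substituting $g=h/w$ in \eqref{normal} gives
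\[
w^4=h^2w^2+Rhh'w-Rh^2\,\frac{dw}{ds}.
\]
For fixed $s$ this holds for $n$ in an open subset of $S^{d-1}$, and so on the whole sphere. The right side is a polynomial of degree at most two in $n$. If $y'\ne0$, the left side has a nonzero fourth Fourier coefficient on any great circle through $y'/|y'|$. Hence $y'=0$, so $w$ is constant on the level set and $\beta=0$.

\medskip
\noindent\textbf{Case 2}: $\kappa=0$ on an interval of levels. We show that this cannot occur. The level sets are pieces of hyperplanes $N(s)\cdot x=P(s)$ with $N=n$, and $w=P'-N'\cdot x$ is affine on each of them. By Sard's theorem the interval contains a regular value $s$ of $U$. Let $D$ be the component of
\[
\{x:U(x)=s,\ |h(s)||\nabla U(x)|<1\}
\]
that contains our piece. By sliding, the parallels $(x,h(s)|\nabla U(x)|)$ with $x\in D$ belong to $\cO$. By Step 2, $D$ is totally umbilic, so it lies in the hyperplane. The same argument applies to nearby levels along any compact path in $D$. Hence $w=P'-N'\cdot x$ on all of $D$. Now $D$ is a bounded open subset of a hyperplane, with $w>|h(s)|$ in $D$ and $w=|h(s)|$ on its boundary. No affine function has this property.

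\medskip
So the levels with $\kappa\ne0$ are dense. By Case 1 and continuity, $\beta=0$ near $x_0$.

\emph{Step 3: the global conclusion.} Let $S$ be the component through $x_0$ of the regular part of the level set of $x_0$. Consider the points $x\in S$ for which $|\nabla U(x)|=|\nabla U(x_0)|$ and the parallel $(x,c_0)$ lies in $\cO$. They form an open subset of $S$, by Step 2 and sliding, and a closed subset, by sliding. So they fill $S$. Since $|\nabla U|$ is constant on $S$, the set $S$ is closed in $\R^d$ and therefore compact. Being totally umbilic, it is a round sphere, with some centre $o$ and radius $R$. Thus $\cO$ contains every line at distance $b_0=R\sqrt{1-c_0^2}>0$ from $o$. We may take $(x_0,c_0)$ on $\ell$, and then $\ell$ is one of these lines.

Let $|x-o|>b_0$ and $\nabla U(x)\ne0$. The lines through $x$ at distance $b_0$ from $o$ form a circular cone with axis $x-o$. If $n(x)$ were not parallel to this axis, $v\cdot n(x)$ would take an interval of values on the cone. This is impossible, because $\cO\cap\cM$ projects into countably many graphs $c=g(x)$. Hence $\nabla U$ is radial outside the ball of radius $b_0$ about $o$, and $R_0\le b_0$.
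\end{proof}

\begin{lemma}\label{L:local}
Under Assumption 1, let $f_j$ be locally square-integrable functions of the line such that $f_j-\Pi f_j\to0$ in $L^2_{\rm loc}(\cM)$.
\begin{enumerate}
\item[(a)] Every line with an open orbit has a neighbourhood on which the $L^2$ distance from $f_j$ to the constants tends to $0$.
\item[(b)] If $R_0<\infty$ and $\Phi_j(b)$ is the average of $f_j$ over the rotations about $o$, then $f_j-\Phi_j(b)\to0$ in $L^2_{\rm loc}(\{b>0\})$.
\end{enumerate}
\end{lemma}
\begin{proof}
The flow of $X$ preserves $f_j$, twist flows preserve $\Pi f_j$, and all these flows preserve $dx\,dv$. Let $\Psi$ be a composition of $N$ of them, and let $K\subset\cM$ be the union of the supports of the twist fields involved. Telescoping gives
\begin{equation}\label{tele}
\|f_j\circ\Psi-f_j\|_{L^2(E)}\le2N\,\|f_j-\Pi f_j\|_{L^2(K)} .
\end{equation}
Fix $\zeta\in E$, and choose fields $(g_i)_*Y_i$ that form a basis of the tangent space of its orbit at $\zeta$. Let $\Psi_t$ be the composition of the maps $g_i\exp(t_iY_i)g_i^{-1}$. Then \eqref{tele} holds for $\Psi_t$, uniformly in $t$.

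In case (a), the map $(t,\zeta')\mapsto(\zeta',\Psi_t\zeta')$ is a local diffeomorphism at $(0,\zeta)$. Integrating the square of \eqref{tele} in $t$ shows that the integral of $(f_j(\zeta')-f_j(\zeta''))^2$ over a neighbourhood of $(\zeta,\zeta)$ tends to $0$. This is (a).

For (b), use only $X$ and the twist fields supported in $\{|x-o|>R_0\}$. They preserve $b$. Each line with $b>0$ crosses a sphere of radius greater than $\max(b,R_0)$ on which $\nabla U\ne0$. Sliding on this sphere shows that the orbits of the smaller group in $\{b>0\}$ are the level sets of $b$. The map above is now a local diffeomorphism onto $\{b(\zeta')=b(\zeta'')\}$. Hence, locally, the $L^2$ distance from $f_j$ to the functions of $b$ tends to $0$. Cover the compact set of lines $B=\{b_1\le b\le b_2\}$, $b_1>0$, by finitely many such neighbourhoods. We get $\|f_j\circ G-f_j\|_{L^2(B)}\to0$ uniformly over the rotations $G$ near the identity. Since $SO(d)$ is compact and connected, this holds uniformly over all rotations. Averaging over $G$ gives (b).
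\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By Lemma \ref{L:zonal}, for almost every $r$ we may apply Lemma \ref{L:local} to the constant sequence $f_r$. Consider the non-exceptional lines with $b<R_0$, or all non-exceptional lines if $R_0=\infty$. They form a connected open set, and by Lemma \ref{L:rigid} they have open orbits. By Lemma \ref{L:local}(a), $f_r$ is almost everywhere constant on this set. This proves (a), with Lemma \ref{L:basic} for the last assertion. Together with Lemma \ref{L:local}(b), it proves (b).
\end{proof}

\subsection{Tightness and the Spectral Gap}
From now on Assumption 2 holds and the rule is uniformly twisting. Constants $C$ depend only on $U$ and the rule.

\begin{lemma}\label{L:tight}
Assume \eqref{graze}. If $\|f_j\|_{L^2(\nu)}\le1$ and $\cE(f_j)\to0$, then
\[
\lim_{R\to\infty}\ \limsup_{j\to\infty}\int_{\{m>R\}}f_j^2\,d\nu=0 .
\]
\end{lemma}
\begin{proof}
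The idea is that, far from the mode, transport forces the mass of $f_j^2$ to depend on the angle like $\sin^{2p}\alpha$ with $p$ large. By \eqref{graze}, the bounces do not preserve this profile.

Along a line, $\phi(t)=U(x+tv)$ satisfies $\phi''\ge a$ and $\phi'^2\le2A(\phi-m)$. So, for $\|f\|_{L^2(\nu)}\le1$,
\begin{equation}\label{line}
\begin{gathered}
\int f^2d\mu\le C,\qquad\int_{\{|v\cdot\nabla U|\le\eta\}}f^2d\mu\le C\eta,\\
\int_{\{|v\cdot\nabla U|\ge T\}}f^2\,|v\cdot\nabla U|\,d\mu\le Ce^{-T^2/2A}.
\end{gathered}
\end{equation}
Lemma \ref{L:zonal} and the second bound give $\int(f_j-\Pi f_j)^2d\mu\le C\eta^{-1}\cE(f_j)+C\eta$ for every $\eta>0$. So this integral tends to $0$, and by Cauchy--Schwarz
\[
D_j:=\int|f_j^2-\Pi(f_j^2)|\,d\mu\le2\int|f_j^2-(\Pi f_j)^2|\,d\mu\longrightarrow0 .
\]

\emph{Step 1: localization.} Away from the mode, define $\varepsilon(x)>0$ by
\[
\varepsilon^2=\frac{\operatorname{div}n}{(d-1)|\nabla U|}=\frac{\operatorname{tr}\nabla^2U-n\cdot\nabla^2U\,n}{(d-1)|\nabla U|^2}.
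\]
Then $a\le\varepsilon^2|\nabla U|^2\le A$, and $|\nabla\log\varepsilon|\le C$ outside a compact set. By \eqref{Xc}, the function $k=Xc$ satisfies
\begin{equation}\label{k}
|k|\le C\varepsilon^2|\nabla U|,\qquad\Pi k=(1-c^2)\,\varepsilon^2|\nabla U| .
\end{equation}
Fix $T\ge1$ and $0<\eta<1$. Take a smooth $\chi\ge0$, supported in $[-1,1]$, whose integer translates sum to $1$. Put
\[
\varepsilon_i=e^{-i\eta},\qquad\chi_i(x)=\chi\big(i+\eta^{-1}\log\varepsilon(x)\big).
\]
All sums below run over $i\ge i_0$, where $i_0$ is large and $T\varepsilon_{i_0}\le1/2$. Each $\chi_i$ has compact support, on which $|\varepsilon/\varepsilon_i-1|\le C\eta$. Moreover $\sum\chi_i\le1$ and $\sum|\nabla\chi_i|\le C/\eta$. Write $f=f_j$, and for $|c|<1$ put
\[
F_i(c)=\int\chi_i\,|\nabla U|\,e^{-U}\,\Pi(f^2)(x,c)\,dx .
\]

\emph{Step 2: the profile of $F_i$.} For uniform $v$, the density of $c$ is proportional to $\omega(c)=(1-c^2)^{(d-3)/2}$. Test the equation $X(f^2)=0$ against $\chi_ie^{-U}\varphi(c)$, with $\varphi\in C_c^\infty(-1,1)$. This gives, in distributions,
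\[
\frac{d}{dc}\Big[\omega\int\chi_ie^{-U}\,\Pi(kf^2)\,dx\Big]=-c\,\omega F_i+\omega\int e^{-U}\,\Pi(f^2\,v\cdot\nabla\chi_i)\,dx .
\]
Put $c=\varepsilon_is$ with $|s|\le T$, and divide by $\varepsilon_i$. In both integrals write $f^2$ as $\Pi(f^2)$ plus a remainder, and use \eqref{k} and $\Pi(v\cdot\nabla\chi_i)=c\,\partial_n\chi_i$. We obtain
\begin{equation}\label{ode}
\frac{d}{ds}(F_i+e_i)=-sF_i+\tilde e_i ,
\end{equation}
where, with $W=\Pi|f^2-\Pi(f^2)|$,
\begin{align*}
|e_i|&\le C\int\chi_i|\nabla U|e^{-U}\big[W+(\eta+c^2)\,\Pi(f^2)\big]dx,\\
|\tilde e_i|&\le C\int|\nabla\chi_i||\nabla U|e^{-U}\big[W+|c|\,\Pi(f^2)\big]dx+CTc^2F_i .
\end{align*}
On the support of $\chi_i$ we have $\varepsilon_i^2|\nabla U|\,ds\le C\omega\,dc$. So the first bound in \eqref{line} gives $\sum\varepsilon_i^2\int_{-T}^TF_i\,ds\le C$ and
\[
\sum\varepsilon_i^2\int_{-T}^T(|e_i|+|\tilde e_i|)\,ds\le C_T\,\theta,\qquad\theta:=\eta+\eta^{-1}(D_j+\varepsilon_{i_0}).
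\]
Solve the linear equation \eqref{ode} for $F_i+e_i$. This gives numbers $a_i$ such that
\[
\sum\varepsilon_i^2\int_{-T}^T\big|F_i-a_ie^{-s^2/2}\big|\,ds\le C_T\,\theta .
\]
Since $F_i\ge0$, we may take $a_i\ge0$. We assume from now on that $C_T\theta\le1$, so that $\sum a_i\varepsilon_i^2\le C$.

Put $p_i=1/(2\varepsilon_i^2)$. Then $(1-c^2)^{p_i}\le e^{-s^2/2}$, and on $|s|\le T$ the two sides differ by at most $C_T\varepsilon_i^2$. On the support of $\chi_i$, the inequality $|s|>T$ implies $|v\cdot\nabla U|\ge T/C$, so the last bound in \eqref{line} controls that range. Altogether,
\begin{equation}\label{profile}
\sum\int_{-1}^1\big|F_i(c)-a_i(1-c^2)^{p_i}\big|\,|c|\,\omega\,dc\le\sigma,\qquad\sigma:=C_T\,\theta+Ce^{-T^2/C}.
\end{equation}

\emph{Step 3: the bounces.} Fix $(\alpha,\alpha',\vartheta)$, and apply the reverse triangle inequality in $L^2$ of $(x,u,u')$ with weight $\chi_i$. Averaging over the angles and summing over $i$ gives
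\[
\sum\E\Big(\sqrt{F_i(\cos\alpha)}-\sqrt{F_i(-\cos\alpha')}\Big)^2\le C\,\cE(f).
\]
Both $\cos\alpha$ and $\cos\alpha'$ have density $(d-1)c\,\omega(c)$, and $(\sqrt y-\sqrt{y'})^2\le|y-y'|$. Hence \eqref{profile} yields
\[
\sum a_i\,\E(\sin^{p_i}\alpha-\sin^{p_i}\alpha')^2\le C(\cE(f)+\sigma).
\]
For large $i_0$, condition \eqref{graze} now gives $\sum a_i\varepsilon_i^2\le C(\cE(f)+\sigma)$. Using \eqref{profile} once more,
\[
\int\Big(\sum\chi_i\Big)f^2\,|v\cdot\nabla U|\,d\mu\le C(\cE(f)+\sigma).
\]
For $R$ large we have $\sum\chi_i=1$ on $\{U>R\}$, so the left side is at least $C^{-1}\int_{\{m>R\}}f^2d\nu$. Choose $T$ large, then $\eta$ small, then $i_0$ large, and let $j\to\infty$. The right side becomes as small as we wish.
\end{proof}

\begin{proof}[Proof that (iii) implies (ii) in Theorem \ref{T3}]
Suppose that $\gamma(U)=0$. Take $f_j$ with mean $0$ and norm $1$ in $L^2(\nu)$, and with $\cE(f_j)\to0$. Every weak limit point $f$ has $\cE(f)=0$, so $\arctan f$ is conserved. By \eqref{cramer}, $\Delta$ is not concentrated on a lattice. Theorem \ref{T2} then shows that $f$ is constant. Hence $f_j\to0$ weakly. We show that $f_j\to0$ in $L^2_{\rm loc}$. Since the sets $\{m\le R\}$ are compact, this and Lemma \ref{L:tight} contradict $\|f_j\|=1$.

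\medskip
\noindent\textbf{Case 1}: lines with an open orbit. By Lemma \ref{L:zonal}, Lemma \ref{L:local} applies to $f_j$. Part (a) and weak convergence give $f_j\to0$ in $L^2$ near each of these lines.

\medskip
\noindent\textbf{Case 2}: the other non-exceptional lines. By Lemma \ref{L:rigid} they exist only if $R_0<\infty$, and they have $b>0$. By Lemma \ref{L:local}(b) it suffices to show that $\varphi_j(s)=\Phi_j(e^s)$ tends to $0$ in $L^2_{\rm loc}(\R)$. This sequence tends to $0$ weakly on bounded intervals. By Case 1 and Lemma \ref{L:local}(b), it does so strongly on compact subsets of $\{e^s<R_0\}$.

Let $\mathsf P$ be the restriction of the law of $(\alpha,\alpha')$ to a compact subset of $(0,\pi/2)^2$. By \eqref{cramer} we can choose this subset so that, for some $\gamma_0>0$,
\begin{equation}\label{cr2}
\int|e^{i\xi\Delta}-1|^2\,d\mathsf P\ge\gamma_0\qquad\text{for all }|\xi|\ge1 .
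\end{equation}
For every compact interval $I\subset(0,\infty)$,
\[
\int d\mathsf P\int_I\big(\Phi_j(\rho\sin\alpha')-\Phi_j(\rho\sin\alpha)\big)^2d\rho\longrightarrow0 .
\]
For $\rho>R_0$ this follows from $\cE(f_j)\to0$ and Lemma \ref{L:local}(b). For $\rho\le R_0$ both arguments stay in a compact subset of $(0,R_0)$, where $\Phi_j\to0$. Changing variables, for every $L$ we have
\begin{equation}\label{shift}
\int d\mathsf P\int_{-L}^L\big(\varphi_j(s+\Delta)-\varphi_j(s)\big)^2ds\longrightarrow0 .
\end{equation}

Pass to a subsequence along which $\varphi_j^2\,ds$ converges vaguely. By \eqref{shift}, the limit is invariant under translation by $\mathsf P$-almost every $\Delta$. By \eqref{cr2} these translations generate a dense subgroup of $\R$. So the limit is $\lambda\,ds$ for some $\lambda\ge0$.

Let $g\in C_c^1(\R)$. By weak convergence, the Fourier transform of $g\varphi_j$ tends to $0$ in $L^2([-1,1])$. Plancherel's theorem and \eqref{cr2} give
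\[
\int\big\|(g\varphi_j)(\cdot+\Delta)-g\varphi_j\big\|_2^2\,d\mathsf P\ge\gamma_0\|g\varphi_j\|_2^2-o(1).
\]
Letting $j\to\infty$ and using \eqref{shift}, we obtain
\[
\lambda\gamma_0\|g\|_2^2\le\lambda\int\|g(\cdot+\Delta)-g\|_2^2\,d\mathsf P\le\lambda\,\|g'\|_2^2\int\Delta^2\,d\mathsf P .
\]
The last integral is finite, and $\|g'\|_2/\|g\|_2$ can be arbitrarily small. Hence $\lambda=0$.

\medskip
\noindent\textbf{Case 3}: exceptional lines. Let $K$ be a compact set of lines. Let $K'$ be the set of lines that contain a point $x$ with
\[
\min U+1\le U(x)\le\max_Km+2,\qquad|v\cdot n(x)|\le\sqrt{1-\delta^2}.
\]
The set $K'$ is compact. It contains no exceptional line, because $U$ is strictly convex on lines. By Cases 1 and 2, $\int_{K'}f_j^2d\nu\to0$. From a line in $K\setminus K'$, the bounce occurs with $1\le U-m\le2$ with probability $e^{-1}-e^{-2}$, and in that event $\sin\alpha<\delta$. By \eqref{unif}, for almost every such line the next line lies in $K'$ with probability at least $\delta(e^{-1}-e^{-2})$. Therefore
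\[
\int_Kf_j^2\,d\nu\le C\Big(\cE(f_j)+\int_{K'}f_j^2\,d\nu\Big)\longrightarrow0 .
\]
This is the required contradiction, so $\gamma(U)>0$.
\end{proof}

\end{document}
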